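\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{listings}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ReLU}{ReLU}
\renewcommand{\lstlistingname}{Algorithm}
\title{On the construction of deep ReLU networks without unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huybrechs constructs deep ReLU networks by folding an interval repeatedly and then undoing the folds, branch by branch. His theorem states that, for the function $x^2$, the error after $L$ folds equals the square of the folded input and is at most $4^{-L}$. We prove this by squaring the definition of a fold. No branches are distinguished, and the identity holds for all real inputs and all pivots. We also remove the unfolding stage from his approximations to exponentials, trigonometric functions and monomials. A single induction, describing bisection with three registers, replaces the compilation of conditional statements and its auxiliary constants. It yields the same interpolants with half as many hidden layers, and with a width that does not depend on $L$.
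\end{abstract}

\section{Introduction}

Many approximation results for deep networks with the activation function $\ReLU(x)=\max(0,x)$ start from one fact: $L$ layers of fixed width can approximate $x^2$ on $[0,1]$ with an error of order $4^{-L}$. The construction of Yarotsky~\cite{yarotsky} uses the sawtooth functions of Telgarsky~\cite{telgarsky}. Huybrechs~\cite{huybrechs} recasts it as a recursive algorithm. The input is folded into a small interval, the function is approximated there, and the answer is carried back by an \emph{unfolding} step for each fold. The only formal theorem of that paper, \cite[Theorem~3.1]{huybrechs}, gives the exact error of this algorithm. It is the theorem we set out to reprove. Most of the remainder of~\cite{huybrechs} extends its convergence rate to other functions, and we simplify that extension as well.

\subsection{Avoiding conditional branching}

To undo a fold one has to know on which side of the pivot the input was. In the proof for $x^2$, this leads to two cases. For other functions it leads to much more work. All intermediate folds are stored, each if-statement is translated into neurons under a crossing assumption, and constants satisfying that assumption are determined for each function separately~\cite[\S\S4--5]{huybrechs}.

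We never ask on which side the input lies. For $x^2$ it suffices to know that a fold preserves the distance to its pivot. For the other functions we use the identity
\begin{equation}\label{eq:homogeneity}
 \min(\lambda v,\mu v)=\min(\lambda,\mu)\,v, \qquad v\geq 0,
\end{equation}
where $\lambda$ and $\mu$ are scalars. Minima, inequalities and $\ReLU$ are applied to vectors entry by entry.

\subsection{Structure of the paper and results}

All networks below are feedforward, have an affine output layer and have no skip connections. The results are as follows:
\begin{itemize}
 \item in~\S\ref{s:square} we prove \cite[Theorem~3.1]{huybrechs} and its corollary, with an error identity that holds on the whole real line and for arbitrary pivots;
 \item in~\S\ref{s:bisection} we show that $n$ nonnegative functions with a linear addition formula can be interpolated on $2^L$ equal cells by $L$ hidden layers of width $6n$;
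 \item in~\S\ref{s:examples} we deduce the rate $4^{-L}$ for each of the functions treated in~\cite[\S5]{huybrechs}.
\end{itemize}
The saving in~\S\ref{s:square} is modest. The known proofs are already short, and ours shares their telescoping sum. What disappears is the branchwise derivation of the relation being summed. The larger saving is in~\S\ref{s:bisection}, where the method is different. No proof below relies on a result from~\cite{huybrechs}. The sorting network of that paper is an independent topic, which we do not consider.

\subsection{Related work}

We know of two other ways to analyze the approximation of $x^2$. One compares successive piecewise linear interpolants; see~\cite{yarotsky}, \cite[Proposition~7.1]{petersen} and the hierarchical basis interpretation in~\cite{he}. The other iterates the functional equation $4q=g+q\circ g$, with $q(x)=x-x^2$ and $g$ the tent map. Despr\'es and Ancellin~\cite{despres} generalize this equation to polynomials, and Huang and Zhang~\cite{huang} discuss its classical exact remainder. That argument and the one in~\cite{huybrechs} are the shortest we know, and the closest to~\S\ref{s:square}. To reach the theorem from the functional equation, one still has to rescale the folds to a common interval and remove a linear initialization. Neither step is needed here. The picture behind our computation is the classical dissection for $(a+b)^2=4ab+(a-b)^2$, an identity found in Euclid's \emph{Elements}, Proposition II.8.

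The work closest to~\S\ref{s:bisection} concerns refinement schemes. Daubechies et al.~\cite{daubechies} realize the iterates of a scalar scheme with fixed width and linear depth. Bolorkhuu and Gantumur treat vector-valued schemes, using a controller that moves on a polygonal loop~\cite{loop}, or folds that are replayed from memory~\cite{cone}. Li and Wang~\cite{li} allow matrix masks that vary with the level, and cyclically indexed vectors appear in~\cite{periodization}. Our interpolants are of this nonstationary type, so we do not claim the combination of fixed width and linear depth as new. The weights in our three registers also lie on a polygonal loop, namely the boundary of a triangle. Our contribution is the explicit step~\eqref{eq:step}, which needs no separate controller, digit selector or memory, together with its short proof.

\section{Approximation of $x^2$ by folding}\label{s:square}

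\subsection{The error identity}

Let $s_j=2^{-j}$. The fold with pivot $s_j$ and the associated correction term of~\cite[\S3.2]{huybrechs} are
\begin{equation}\label{eq:fold}
 h_j(t)=s_j-|t-s_j|, \qquad
 \eta_j(t)=2s_j\bigl(|t-s_j|+t-s_j\bigr)=2s_j\bigl(t-h_j(t)\bigr).
\end{equation}
The folded inputs and the approximation to $x^2$ are
\begin{equation}\label{eq:fL}
 p_0(x)=x, \qquad p_j(x)=h_j(p_{j-1}(x)), \qquad f_L(x)=\sum_{j=1}^L \eta_j(p_{j-1}(x)).
\end{equation}
On $[0,1]$ this is the function computed by~\cite[Algorithm~3]{huybrechs}.\footnote{The sum is printed in~\cite{huybrechs} with $\eta_j(p_j(x))$. This is a misprint, since $p_j(x)\leq s_j$ makes all those terms zero. The algorithm there evaluates the correction before folding, as in~\eqref{eq:fL}.}

\begin{theorem}[{\cite[Theorem~3.1]{huybrechs}}]\label{thm:square}
For every $L\geq1$ and every real $x$,
\begin{equation}\label{eq:error}
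 x^2-f_L(x)=p_L(x)^2.
\end{equation}
If $x\in[0,1]$, this quantity is at most $4^{-L}$.
\end{theorem}
\begin{proof}
Squaring $s_j-p_j=|p_{j-1}-s_j|$ gives
\[
 p_{j-1}^2-p_j^2=2s_j(p_{j-1}-p_j)=\eta_j(p_{j-1}),
\]
and the sum over $j$ is~\eqref{eq:error}. Since $h_j$ maps $[0,s_{j-1}]=[0,2s_j]$ into $[0,s_j]$, we have $0\leq p_L\leq 2^{-L}$ on $[0,1]$.
\end{proof}

\begin{remark}
The proof of~\eqref{eq:error} applies to any real pivots $s_1,\dots,s_L$. Their values matter only for the bound. The bound is attained at $x=2^{-L}$, which is fixed by all $L$ folds.
\end{remark}

Subtracting $u(p_L(x))$ from both sides of~\eqref{eq:error} gives the version with a general initialization.

\begin{corollary}[{\cite[Corollary~3.3]{huybrechs}}]
For any function $u$ on $[0,2^{-L}]$ and any $x\in[0,1]$,
\[
 x^2-\bigl[f_L(x)+u(p_L(x))\bigr]=p_L(x)^2-u(p_L(x)).
\]
\end{corollary}

\subsection{The network and a picture}\label{ss:network}

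Let $x\in[0,1]$ and put $r_j=\ReLU(p_{j-1}-s_j)$. Since $|t|+t=2\ReLU(t)$, the definitions become
\begin{equation}\label{eq:network}
 p_j=p_{j-1}-2r_j, \qquad f_j=f_{j-1}+4s_jr_j, \qquad f_0=0.
\end{equation}
Both $p_{j-1}$ and $f_{j-1}$ are nonnegative, so each passes unchanged through one neuron. A third neuron computes $r_j$. Hence $f_L$ is realized by $L$ hidden layers of width $3$, the same width as in~\cite[Proposition~III.2]{elbrachter}.

Equation~\eqref{eq:network} also shows why the error is a perfect square. Draw concentric squares with sides $p_0\geq p_1\geq\dots\geq p_L$. If the $j$-th frame between them is not empty, its outer side is $s_j+r_j$ and its inner side is $s_j-r_j$. It therefore consists of four rectangles of size $s_j\times r_j$. Thus $f_L(x)$ is the total area of the frames, and the error is the area of the hole; see Fig.~\ref{fig:frames}.

\begin{figure}[ht]
\centering
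\begin{tikzpicture}
 \draw[fill=blue!12] (0,0) rectangle (2.5,1.5);
 \draw[fill=blue!12] (2.5,0) rectangle (4,2.5);
 \draw[fill=blue!12] (1.5,2.5) rectangle (4,4);
 \draw[fill=blue!12] (0,1.5) rectangle (1.5,4);
 \begin{scope}[shift={(1.5,1.5)}]
  \draw[fill=orange!40] (0,0) rectangle (0.625,0.375);
  \draw[fill=orange!40] (0.625,0) rectangle (1,0.625);
  \draw[fill=orange!40] (0.375,0.625) rectangle (1,1);
  \draw[fill=orange!40] (0,0.375) rectangle (0.375,1);
 \end{scope}
 \node[below] at (1.25,0) {$s_1$};
 \node[below] at (3.25,0) {$r_1$};
 \node[above] at (2,4) {$x$};
\end{tikzpicture}
\caption{Theorem~\ref{thm:square} for $x=0.8$ and $L=3$. The shaded area is $f_3(x)=0.6375$. The second frame is empty, and the white square has side $p_3(x)=0.05$.}\label{fig:frames}
\end{figure}

\section{Function approximation by bisection}\label{s:bisection}

For $F:\mathbb{R}\to\mathbb{R}^n$, let $I_LF$ be the piecewise linear interpolant of $F$ on $[0,1]$ with nodes $k\,2^{-L}$, $k=0,\dots,2^L$. We compute $I_LF(x)$ in a single pass from the coarsest grid to the finest.

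\subsection{An assumption about shifts and signs}

\begin{assumption}\label{as:shift}
For every real $\tau$ there is an $n\times n$ matrix $T_\tau$ such that $F(t+\tau)=T_\tau F(t)$ for all real $t$. Moreover, $F\geq0$ on $[-\frac12,\frac32]$.
\end{assumption}

The first condition follows from the reflection identities on which unfolding is based in~\cite[\S3.4]{huybrechs}. Indeed, if $F(a-t)=R_aF(t)$ for all $a$ and $t$, one can take $T_\tau=R_\tau R_0$.

For continuous $F$, the second condition costs at most one more component. Replace $F$ by $(1,F_1+C,\dots,F_n+C)$ with $C$ large. This vector is an invertible linear image of $(1,F)$, so it still satisfies the first condition.

\subsection{Bisection with three registers}

Suppose that $x=\lambda a+\mu b$ is a convex combination of two neighbouring nodes. The interpolant at $x$ is $\lambda F(a)+\mu F(b)$. To halve the cell, we take the weight $\min(\lambda,\mu)$ from each endpoint and give it to the midpoint. This preserves $x$ and leaves one endpoint without weight.

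We store the products $\lambda F(a)$ and $\mu F(b)$ rather than their factors, and we keep an empty register for the midpoint. By~\eqref{eq:homogeneity}, the transfer can be carried out on the products directly. The position of the empty register depends on $x$, so we treat all three registers alike.

The registers $U_0,U_1,U_2\in\mathbb{R}^n$ are indexed modulo $3$ and initialized by
\begin{equation}\label{eq:init}
 (U_0,U_1,U_2)=\bigl((1-x)F(0),\;xF(1),\;0\bigr).
\end{equation}
Step $j=1,\dots,L$ uses $\delta=-(-\frac12)^{j}$. It first computes all three $M_i$ and then updates all three $U_i$:
\begin{equation}\label{eq:step}
 M_i=\min(T_\delta U_i,\,T_{-\delta}U_{i+1}), \qquad
 U_i\leftarrow U_i-T_{-\delta}M_i-T_\delta M_{i-1}+2M_{i+1}.
\end{equation}
The output is $U_0+U_1+U_2$. This is Algorithm~\ref{alg:bisect}.

\begin{lstlisting}[float=t,caption={Pseudocode for interpolation by bisection. Indices are taken modulo 3.},label={alg:bisect}]
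function bisect_approx(x, L)
    U[0], U[1], U[2] = (1-x)*F(0), x*F(1), 0
    for j in 1:L
        delta = -(-1/2)^j
        A, B = T(delta), T(-delta)
        for i in 0:2
            M[i] = min(A*U[i], B*U[i+1])
        end
        for i in 0:2
            U[i] = U[i] - B*M[i] - A*M[i-1] + 2*M[i+1]
        end
    end
    return U[0] + U[1] + U[2]
end
\end{lstlisting}

\begin{theorem}\label{thm:bisection}
Let $F$ satisfy Assumption~\ref{as:shift} and let $L\geq1$. On $[0,1]$, Algorithm~\ref{alg:bisect} returns $I_LF(x)$ and is realized exactly by a ReLU network with $L$ hidden layers of width $6n$.
\end{theorem}
\begin{proof}
We claim that after $j$ steps the registers are a cyclic rotation of
\begin{equation}\label{eq:invariant}
 \bigl(\lambda F(a),\;\mu F(b),\;0\bigr),
\end{equation}
where $a,b\in2^{-j}\mathbb{Z}\cap[0,1]$, $b-a=(-\frac12)^j$, and $x=\lambda a+\mu b$ is a convex combination. For $j=0$ this is~\eqref{eq:init}. For $j=L$ it shows that the output is $I_LF(x)$.

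Assume the claim after $j-1$ steps. Step~\eqref{eq:step} commutes with cyclic rotations, so we may take the registers in the order~\eqref{eq:invariant}. Let $m=a+\delta=b-\delta$ be the midpoint and let $\nu=\min(\lambda,\mu)$. The points $m$, $b+\delta$ and $a-\delta$ lie in $[-\frac12,\frac32]$, where $F\geq0$. Hence
\begin{align*}
 M_0&=\min\bigl(\lambda F(m),\mu F(m)\bigr)=\nu F(m),\\
 M_1&=\min\bigl(\mu F(b+\delta),0\bigr)=0,\\
 M_2&=\min\bigl(0,\lambda F(a-\delta)\bigr)=0,
\end{align*}
and the new registers are
\[
 \bigl((\lambda-\nu)F(a),\;(\mu-\nu)F(b),\;2\nu F(m)\bigr).
\]
The three weights are nonnegative, they sum to $1$, and the corresponding combination of $a$, $b$ and $m$ is still $x$. If $\nu=\lambda$, this is a rotation of~\eqref{eq:invariant} for the ordered pair $(b,m)$. If $\nu=\mu$, it is one for the ordered pair $(m,a)$. Since $m-b=a-m=(-\frac12)^j$, the claim follows.

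For the network, let layer $j$ consist of the $6n$ neurons
\[
 \ReLU(U_i) \quad\mbox{and}\quad N_i=\ReLU(T_\delta U_i-T_{-\delta}U_{i+1}), \qquad i=0,1,2,
\]
where the $U_i$ are the registers before step $j$. By~\eqref{eq:invariant} we have $\ReLU(U_i)=U_i$, and $M_i=T_\delta U_i-N_i$. So the new registers are linear in the outputs of these neurons, and that linear map is absorbed into the weights of the next layer. The initial registers are affine in $x$.
\end{proof}

\begin{remark}
There is no continuity condition to verify at the nodes. The step~\eqref{eq:step} is continuous as written, and the proof covers every $x\in[0,1]$, including ties $\lambda=\mu$ and zero weights.
\end{remark}

The classical error bound for linear interpolation of $f\in C^2$ at the endpoints of an interval of length $\ell$ is $\ell^2\max|f''|/8$. Since $I_L$ is a linear operator, we obtain the following.

\begin{corollary}\label{cor:error}
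Let $F$ satisfy Assumption~\ref{as:shift}, and let $f\in C^2[0,1]$ be a linear combination of its components. The same combination of the network outputs is $I_Lf$, and
\[
 \max_{[0,1]}|f-I_Lf|\leq\frac{4^{-L}}{8}\,\max_{[0,1]}|f''|.
\]
\end{corollary}

\section{The examples revisited}\label{s:examples}

The univariate networks of~\cite[\S5]{huybrechs} use $L$ folding layers and $L$ unfolding layers, and their width grows like $2L$. With the interpolating initialization, the algorithms there return the interpolants $I_Lf$. We obtain the same functions from $L$ hidden layers, and in each case we only have to name $F$.

\subsection{The exponential function}

Take $F(t)=e^t$ and $T_\tau=e^\tau$. The width is $6$ and the error on $[0,1]$ is at most $e\,4^{-L}/8$. For $x=0.8$, for instance, the registers evolve as
\[
 (0.2,\;0.8e,\;0)\;\to\;(0,\;0.6e,\;0.4e^{1/2})\;\to\;(0.8e^{3/4},\;0.2e,\;0)\;\to\;(0.6e^{3/4},\;0,\;0.4e^{7/8}).
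\]
It is not necessary to compute $e^{-x}$ along with $e^x$. If both are wanted, $F(t)=(e^t,e^{-t})$ gives width $12$.

\subsection{Trigonometric functions}

Take $F(t)=(1,\,1+\cos\pi t,\,1+\sin\pi t)$. The components are nonnegative, and their span is invariant under shifts by the addition formulas. With input $t=x/\pi$, a network of width $18$ approximates both $\cos x$ and $\sin x$ on $[0,\pi]$ with error at most $\pi^2\,4^{-L}/8$.

\subsection{Monomials}

Take $F(t)=\bigl((1+t)^k\bigr)_{k=0}^d$, which is positive on $[-\frac12,\frac32]$. By the binomial theorem, $T_\tau$ is the lower triangular matrix with entries $\binom{k}{l}\tau^{k-l}$, $0\leq l\leq k\leq d$. The components span the polynomials of degree at most $d$. Thus one network of width $6(d+1)$ approximates all $x^k$ with $k\leq d$ on $[0,1]$, with errors at most $k(k-1)\,4^{-L}/8$.

For $L=25$ and $d=10$, there are $25$ hidden layers of width $66$. The network reported in~\cite[\S5.3]{huybrechs} has depth $52$ and width $68$. If $d$ is large compared to $L$, ours can be the wider one.

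\subsection{The multiplication operator}

For $x,y\in[0,1]$, put $u=(x+y)/2$ and $v=|x-y|/2$. The classical quarter-square identity $xy=u^2-v^2$ and Theorem~\ref{thm:square} give
\[
 xy-\bigl[f_L(u)-f_L(v)\bigr]=p_L(u)^2-p_L(v)^2.
\]
Both squares on the right lie in $[0,4^{-L}]$, so the error is at most $4^{-L}$ in absolute value. One hidden layer computes $u$ and $v$, after which two copies of the network of~\S\ref{ss:network} run in parallel. This makes $L+1$ hidden layers of width at most $6$. The rate matches that of~\cite[\S5.4]{huybrechs}, but the approximant is different: we reduce products to squares, as in~\cite{yarotsky}, whereas Huybrechs folds each variable separately.

\section{Discussion and concluding remarks}

\subsection{Why is the square easier?}

A bisection step changes the interpolant of $f$ by $\nu\,[2f(m)-f(a)-f(b)]$. For $f(t)=t^2$, the bracket equals $-2\delta^2$ in every cell. The network may therefore forget which cell contains $x$, and folding does precisely that. For other functions the bracket varies from cell to cell. Unfolding recovers this information afterwards, while the three registers carry it along.

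\subsection{What is the scope of the simplification?}

Theorem~\ref{thm:square} recovers the theorem of~\cite{huybrechs} in full. Theorem~\ref{thm:bisection} recovers the interpolating approximations of its univariate examples. The variants initialized by Taylor polynomials are in general discontinuous, and in that case no ReLU network realizes them exactly. For $e^x$ and $L=1$, the one-sided limits at $x=\frac12$ are $3/2$ and $e/2$. Finally, we have not simplified the general treatment of conditional statements in~\cite[\S4]{huybrechs}. We have shown that these approximation results can be proved without it.

\begin{thebibliography}{99}

\bibitem{loop}
B.~Bolorkhuu and T.~Gantumur.
Exact loop controllers for ReLU realization of homogeneous curve refinements.
arXiv:2605.01655, 2026.

\bibitem{cone}
B.~Bolorkhuu and T.~Gantumur.
Exact ReLU realization of binary affine refinement iterates via reflection folding and cone switching.
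arXiv:2609.11962, 2026.

\bibitem{daubechies}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park, G.~Petrova, and B.~Sober.
Neural network approximation of refinable functions.
arXiv:2107.13191, 2021.

\bibitem{despres}
B.~Despr\'es and M.~Ancellin.
A functional equation with polynomial solutions and application to neural networks.
\emph{Comptes Rendus Math\'ematique}, 358(9--10):1059--1072, 2020.

\bibitem{elbrachter}
D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei.
Deep neural network approximation theory.
arXiv:1901.02220, 2019.

\bibitem{he}
J.~He, L.~Li, and J.~Xu.
ReLU deep neural networks from the hierarchical basis perspective.
arXiv:2105.04156, 2021.

\bibitem{huang}
W.~Huang and H.~Zhang.
Neural approximation by function composition: rigidity and doubly exponential convergence.
arXiv:2609.25874, 2026.

\bibitem{huybrechs}
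D.~Huybrechs.
On the algorithmic construction of deep ReLU networks.
arXiv:2506.19104, 2025.

\bibitem{li}
Y.~Li and Y.~Wang.
Chronological stability for nonstationary matrix refinement.
arXiv:2609.13981, 2026.

\bibitem{petersen}
P.~Petersen and J.~Zech.
Mathematical theory of deep learning.
arXiv:2407.18384, 2024.

\bibitem{telgarsky}
M.~Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem{yarotsky}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\bibitem{periodization}
Exact ReLU realization of lattice refinement via periodization.
Preprint, arXiv:2612.46564.

\end{thebibliography}

\end{document}
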